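# Landau's Function and the Greedy Fixpoint Algorithm for Two Atom Queries With Self-Join

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider consistent query answering under primary keys for Boolean conjunctive queries with two atoms. In the dichotomy of Padmanabha, Segoufin and Sirangelo, the main case is that of 2way-determined queries. Such a query is coNP-complete if it admits a fork-tripath. If it admits no tripath, it is solved by the greedy fixpoint algorithm $\mathrm{Cert}_k$, and the known value of $k$ exceeds $2^{l^l}$ for keys of length $l$. We ask how large $k$ has to be. We show that the least $k$ that works for all 2way-determined queries with no tripath is $e^{(1+o(1))\sqrt{l\ln l}}$, the growth rate of the maximal order of a permutation of $l$ points. We also show that it is NP-complete to decide whether a query, of unbounded key length, admits a fork-tripath. Hence, unless P = NP, the tractable two-atom queries cannot be recognized in polynomial time.

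## 1 Introduction

A database that violates its primary keys has many *repairs*, each obtained by keeping one tuple per key. A Boolean query $q$ is *certain* if it holds in all of them [1]. For a fixed conjunctive query, the problem $\mathrm{certain}(q)$ of testing this is in coNP. One would like to know for which queries it is tractable, and by which algorithm.

Figueira, Padmanabha, Segoufin and Sirangelo [11] proposed a general algorithm $\mathrm{Cert}_k(q)$, which derives sets of at most $k$ facts whose presence in a repair forces $q$. It solves all tractable self-join-free queries and path queries, and in both cases $k$ can be taken to be the number of atoms.

Padmanabha, Segoufin and Sirangelo [15] then classified the two-atom queries with self-join. Syntactic tests show that some of these are coNP-complete and that others are solved by $\mathrm{Cert}_2$. The remaining ones are called *2way-determined*, and their complexity depends on the existence of certain databases called *tripaths*. A query with a fork-tripath is coNP-complete, and every other one is in PTime. A query with no tripath at all is solved by $\mathrm{Cert}_k$ for
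$$k=2^{2l^l+1}+l^l-1,$$
where $l$ is the length of the key.

The authors note that this value comes from their proof and is not meant to be optimal. The earlier results suggest that the right value might be $2$, or some other small constant. In this paper we show that it is governed by Landau's function $\Lambda(l)$, the largest order of a permutation of $l$ points. For 2way-determined queries with no tripath, $k=\Omega(\Lambda(l-1))$ is necessary and $k=\Lambda(l)\,e^{O(\sqrt l)}$ is sufficient. Both bounds are $e^{(1+o(1))\sqrt{l\ln l}}$, and neither depends on a complexity assumption. In particular the algorithms $\mathrm{Cert}_k$ form an infinite hierarchy already on queries with two atoms.

Our second result concerns the classification itself. It is stated in [15] that fork-tripaths of exponential size suffice, and that better decision procedures are likely to exist. We show that $O(l^2)$ facts suffice, and that the existence of a fork-tripath is NP-complete when the key length is part of the input. So, unless P = NP, tripaths cannot be replaced by an efficiently testable criterion such as the attack graph of the self-join-free case [13].

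Both results come from one observation. If the database elements are taken to be complex numbers, the relation between the two keys of a solution is a linear subspace. Its normal form consists of an automorphism and some shift registers. The automorphism accounts for Landau's function, and the registers account for NP-hardness.

*Related work.* The closest works are [11] and [15]. Their lower bounds for $\mathrm{Cert}_k$ concern queries on which every $k$ fails, whereas ours concerns queries on which some $k$ succeeds. Our greedy construction of a repair extends the chain argument of [11, Example 3.4]. Our encoding of formulas by paths of blocks follows the coNP-hardness proof of [15]. Hannula [12] also lets the query vary, and studies the combined complexity of evaluation, mainly for self-join-free queries.

For constraint satisfaction with a fixed finite template, the hierarchy of local consistency algorithms collapses [3], in contrast with our first result. Testing the tractability condition is NP-complete there too [7].

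We use Kronecker's normal form for linear relations [5, 6], and lower bounds on resolution width [4] in the form given by Atserias and Dalmau [2]. The relations we compose are elements of the partition monoid (see [10]), and Lemma 4.5 is a form of the standard fact that its subgroups embed in symmetric groups. Landau's function arises for a similar reason in the theory of unary automata [8].

## 2 Preliminaries

We follow [15]. There is one relation symbol $R$, whose first $l$ positions form the primary key. A **fact** is a tuple of elements and an **atom** is a tuple of variables. For a fact or atom $a$, we write $\bar a$ for the tuple in its key positions and $\mathit{key}(a)$ for the set of entries of $\bar a$. A **database** is a finite set of facts. A **block** is a maximal set of its facts with the same key, and a **repair** contains one fact of each block.

A **query** $q=AB$ is the existential closure of the conjunction of two atoms. We write $q(ab)$, and call $(a,b)$ a **solution**, if $a=\mu(A)$ and $b=\mu(B)$ for some valuation $\mu$. We write $q\{ab\}$ if $q(ab)$ or $q(ba)$. The query is **2way-determined** if $\mathit{key}(A)$ and $\mathit{key}(B)$ are incomparable and all their variables occur in both atoms. In a solution to such a query, each fact determines the key of the other. *All queries below are 2way-determined.*

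A **$k$-set** of a database $D$ is a set of at most $k$ facts from distinct blocks. The family $\Delta_k(q,D)$ is the least family of $k$-sets such that:

- it contains every $k$-set that satisfies $q$;
- it contains a $k$-set $S$ whenever there is a block $\mathcal B$ such that, for each $u\in\mathcal B$, some subset of $S\cup\{u\}$ is in the family.

The algorithm $\mathrm{Cert}_k(q)$ accepts $D$ if $\emptyset\in\Delta_k(q,D)$. It accepts only databases on which $q$ is certain.

A **center** is a triple $def$ of facts with distinct keys such that $q(de)$ and $q(ef)$. It is a **triangle** if $q(fd)$ holds, and a **fork** otherwise. A set $g(e)$ is associated with it as follows. Consider those of the two sets $\mathit{key}(d),\mathit{key}(f)$ that are included in $\mathit{key}(e)$. If there is a least one among them, it is $g(e)$. Otherwise $g(e)=\mathit{key}(e)$. Thus $g(e)\subseteq\mathit{key}(e)$, and $g(e)$ is one of $\mathit{key}(d),\mathit{key}(e),\mathit{key}(f)$.

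A **tripath** with center $def$ is a database whose blocks form a rooted tree with two leaves, such that:

- the root has one fact $a(\mathcal B)$, each leaf has one fact $b(\mathcal B)$, and every other block has two distinct facts $a(\mathcal B)$ and $b(\mathcal B)$;
- $q\{a(\mathcal B)\,b(\mathcal B')\}$ holds whenever $\mathcal B$ is the parent of $\mathcal B'$;
- for the block $\mathcal B$ with two children $\mathcal B',\mathcal B''$, we have $e=a(\mathcal B)$, $d=b(\mathcal B')$ and $f=b(\mathcal B'')$;
- the keys of the root and of the two leaves each omit some element of $g(e)$.

It is a **fork-tripath** if its center is a fork. The query **admits** a tripath if one exists.

Let $k(l)$ be the least $k$ such that $\mathrm{certain}(q)=\mathrm{Cert}_k(q)$ for every 2way-determined query $q$ of key length $l$ that admits no tripath. Landau [14] proved that $\ln\Lambda(l)\sim\sqrt{l\ln l}$. Our results are the following.

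**Theorem 2.1.** *There is a constant $c>0$ such that, for all sufficiently large $l$,*
$$c\,\Lambda(l-1)\ \le\ k(l)\ \le\ (l+1)\,e^{6\sqrt l}\,\Lambda(l)+2 .$$
*Hence $\ln k(l)\sim\sqrt{l\ln l}$.*

**Theorem 2.2.** *Given a 2way-determined query together with its signature, it is NP-complete to decide whether it admits a fork-tripath. It is also NP-complete to decide whether it admits a tripath.*

## 3 The key graph and plan of the proofs

All the notions above are invariant under renaming elements, so we take the domain to be $\mathbb C$. A **key** is then a vector of $V=\mathbb C^l$. Let
$$\rho=\{(\mu(\bar A),\mu(\bar B)) : \mu\text{ a valuation}\}.$$
The **key graph** $\Gamma$ has vertex set $V$ and an arc $s\to t$ for each $(s,t)\in\rho$. It depends only on $q$, and every permutation of the domain induces an automorphism of it. Walks, paths and components of $\Gamma$ may use arcs in both directions unless stated otherwise.

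The **type** of a walk is the word over $\{+,-\}$ that records whether each arc is used forwards or backwards. Let $\rho_w$ be the set of pairs of keys joined by a walk of type $w$. An **equality relation** is a subset of $V\times V$ defined by a conjunction of equalities between coordinates. Such relations are linear subspaces, and they are closed under converse and composition. Since $\rho$ is one, so is every $\rho_w$. We put
$$M(q)=\{\rho_w : w\in\{+,-\}^*\}.$$

The proofs proceed as follows.

- In Section 4 we bound the size of $M(q)$. We also show that if a walk can get rid of an element, then a short walk can.
- In Section 5 we characterize tripaths in terms of $\Gamma$ and bound their size.
- In Section 6 we show that $k=|M(q)|+2$ suffices when there is no tripath.
- In Sections 7 and 8 we prove the two lower bounds.

## 4 Walks in the key graph

We write $t[x\mapsto x']$ for the key obtained from $t$ by replacing every occurrence of $x$ by $x'$. This section proves two propositions.

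**Proposition 4.1.** $|M(q)|\le (l+1)\,e^{6\sqrt l}\,\Lambda(l)$.

**Proposition 4.2.** *Let $x$ be an element of a key $t$, and suppose that some key in the component of $t$ omits $x$. Then, for all but finitely many $x'$, a walk of length at most $l(l+1)$ joins $t$ to $t[x\mapsto x']$.*

We use the following form of Kronecker's theorem [5, 6].

**Fact 4.3.** *For every subspace $\rho$ of $V\times V$ there is a decomposition $V=V_0\oplus V_1\oplus\dots\oplus V_r$ such that $\rho$ is the direct sum of its restrictions to the spaces $V_j\times V_j$, and:*

- *on $V_0$, it is the graph of an automorphism $T$;*
- *on each other $V_j$, of dimension $n\ge1$, it is in suitable coordinates the set of pairs $(x,y)$ satisfying $y_{i+1}=x_i$ for $1\le i<n$, possibly together with $x_n=0$, and possibly together with $y_1=0$.*

In the terminology of [5], the four kinds of summands in the second item are the singular chains, the Jordan chains at $0$ and at $\infty$, and the shift chains. We allow shift chains of length one.

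We call such a summand a **register** with cells $1,\dots,n$. Its right end is **closed** if $x_n=0$ is imposed, and its left end is closed if $y_1=0$ is imposed. A step $+$ shifts the contents to the right, and a step $-$ shifts them to the left. The only constraint is that a value entering or leaving through a closed end must be $0$.

The **heights** of a word $w$ are the sums of its prefixes, starting with $0$, where $\pm$ counts as $\pm1$. The last height is $h(w)$. The word $w^{-1}$ is $w$ reversed, with its signs exchanged. Under $w$, cell $i$ **stays** if $1\le i+h\le n$ for every height $h$. Otherwise it **exits** on the left or on the right, according to the first violation.

Let $J_n(w)$ consist of the first $n+1$ distinct heights of $w$, or of all its heights if there are fewer. This is an interval of integers containing $0$.

**Lemma 4.4.** *In a register of length $n$, a pair $(x,y)$ belongs to $\rho_w$ if and only if:*

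1. *$y_{i+h(w)}=x_i$ for every cell $i$ that stays under $w$;*
2. *$x_i=0$ for every cell $i$ that exits through a closed end under $w$;*
3. *$y_i=0$ for every cell $i$ that exits through a closed end under $w^{-1}$.*

*The interval $J_n(w)$ determines which cells stay, exit on the left and exit on the right. The pair $J_n(w),J_n(w^{-1})$ determines $\rho_w$ on the register.*

*Proof.* The three conditions are clearly necessary. They are sufficient because every value that enters and later leaves can be taken to be $0$.

Cell $i$ exits when $w$ first reaches one of the heights $-i$ and $n+1-i$. Exactly $n$ integers lie strictly between these two, and $0$ is one of them. So $J_n(w)$ contains at most one of the two heights, and it contains one if it has $n+1$ members. It follows that $i$ exits on the left iff $-i\in J_n(w)$, and on the right iff $n+1-i\in J_n(w)$.

The number $h(w)$ matters only if some cell stays. In that case $J_n(w)$ contains all the heights of $w$. Then $J_n(w^{-1})=J_n(w)-h(w)$, which determines $h(w)$. ∎

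**Lemma 4.5.** *The automorphism $T$ has order at most $\Lambda(l)$.*

*Proof.* For $N\ge l$, let $\rho^N$ be the relation of the word with $N$ signs $+$. No cell stays under this word. By Lemma 4.4 there are subspaces $X,Y$ of $V_1\oplus\dots\oplus V_r$, independent of $N$, such that
$$\rho^N=\{(v+x,\ T^Nv+y) : v\in V_0,\ x\in X,\ y\in Y\}.$$

In the standard coordinates of $V$, the equality relation $\rho^N$ is given by a partition of the $l$ input positions and the $l$ output positions. Call a class *mixed* if it contains positions of both kinds. An input position is in a mixed class iff that coordinate vanishes on $\{x:(x,0)\in\rho^N\}=X$. So the set $I$ of these positions does not depend on $N$. Neither does the set $I'$ of output positions in mixed classes.

Let $\varphi_i$ be the $i$-th standard coordinate restricted to $V_0$, and let $\Phi=\{\varphi_i:i\in I\}$. Since $(v,T^Nv)\in\rho^N$ for all $v\in V_0$, we have $\Phi=\{\varphi_j\circ T^N:j\in I'\}$. Comparing $N$ with $N+1$ shows that composition with $T$ permutes $\Phi$.

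Suppose that all members of $\Phi$ vanish on some $v\in V_0$. Then $(v,T^Nv)$ is zero on the mixed classes, so $(v,0)\in\rho^N$, and hence $v=0$. Thus $\Phi$ spans the dual of $V_0$. The order of $T$ is therefore that of the induced permutation of $\Phi$, and $|\Phi|\le l$. ∎

*Proof of Proposition 4.1.* Let $n_1<\dots<n_s$ be the distinct lengths of registers. Put $n_0=0$ and $\delta_i=n_i-n_{i-1}$. By Lemma 4.4, $\rho_w$ is determined by:

- $h(w)$ modulo the order of $T$;
- the number $|J_l(w)|=|J_l(w^{-1})|$, which gives the sizes of all the intervals involved;
- the numbers $\max J_{n_i}(w)$ and $\max J_{n_i}(w^{-1})$ for $1\le i\le s$.

The difference $\max J_{n_i}(w)-\max J_{n_{i-1}}(w)$ lies between $0$ and $\delta_i$. Hence
$$|M(q)|\le \Lambda(l)\,(l+1)\prod_{i}(\delta_i+1)^2 .$$

Now $\sum_i (s-i+1)\delta_i=\sum_i n_i\le l$. For $s\ge1$, the inequality of arithmetic and geometric means gives $s!\prod_i\delta_i\le (l/s)^s\le l^s/s!$. Therefore
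$$\prod_i(\delta_i+1)\le \frac{(2l)^s}{(s!)^2}=\left(\frac{(\sqrt{2l})^s}{s!}\right)^2\le e^{2\sqrt{2l}} ,$$
and this also holds for $s=0$. The result follows since $4\sqrt2<6$. ∎

*Proof of Proposition 4.2.* Let $(t,t')\in\rho_w$, where $t'$ omits $x$. Take any $x'$ occurring in neither $t$ nor $t'$, and put $t^*=t[x\mapsto x']$. Exchanging $x$ and $x'$ shows that $(t^*,t')\in\rho_w$. Hence $(t^*-t,0)\in\rho_w$.

Let $u$ be the word that visits the heights of $J_l(w)$ in the order in which $w$ first visits them, moving monotonically from each to the next. Its $n$-th move has length at most $n$, so $|u|\le l(l+1)/2$. Moreover $J_n(u)=J_n(w)$ for all $n\le l$.

By Lemma 4.4, these intervals determine both the domain of $\rho_w$ and its kernel $\{y:(y,0)\in\rho_w\}$ in each register. On $V_0$, the domain is $V_0$ and the kernel is $0$ for every word. So $\rho_u$ has the same domain and kernel as $\rho_w$. There is then a key $t''$ with $(t,t'')\in\rho_u$, and adding $(t^*-t,0)$ gives $(t^*,t'')\in\rho_u$. We obtain a walk of type $uu^{-1}$ from $t$ to $t^*$. ∎

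## 5 Tripaths of quadratic size

A **gate** is a key that has both a predecessor and a successor in $\Gamma$. We call $q$ **thick** if some two distinct gates have a common predecessor and some two distinct gates have a common successor. Otherwise $q$ is **thin**.

**Proposition 5.1.** *For a center $def$, the following are equivalent.*

1. *It is the center of a tripath.*
2. *The query is thick, and some key in the component of $\bar e$ omits an element of $g(e)$.*
3. *It is the center of a tripath with $O(l^2)$ facts.*

For instance, the query $R(\underline{xu}\,xy)\wedge R(\underline{uy}\,xz)$ of [15] has an arc $(\alpha,\beta)\to(\beta,\gamma)$ for all $\alpha,\beta,\gamma$. It is thick and $\Gamma$ is connected, so each of its centers extends to a tripath.

### 5.1 Thin queries

The **label** of an arc $\mu(\bar A)\to\mu(\bar B)$ is the restriction of $\mu$ to $\mathit{key}(A)\cap\mathit{key}(B)$. Arcs with the same tail have the same label, and so do arcs with the same head. If $s\to t$ and $s'\to t'$ have the same label, then $s\to t'$ is an arc. The values of a label occur in both ends of every arc that carries it.

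The **label graph** has the labels as nodes. It has one edge for each gate $t$, going from the label of the arcs entering $t$ to the label of the arcs leaving $t$. Loops and parallel edges are allowed. We will use the following observation.

$(\ast)$ *If two arcs of $\Gamma$ meet at a key $t$, then their labels are equal or are the two ends of the edge $t$.*

Let $q$ be thin. Exchanging $A$ and $B$ reverses all arcs and exchanges the roles of $d$ and $f$ in centers. So we may assume that no two distinct gates have a common predecessor. Then *at most one edge leaves each node of the label graph*.

**Lemma 5.2.** *A thin query admits no tripath.*

*Proof.* Let $t$ be a gate entered by arcs with label $\beta$. Every element of $t$ is a value of $\beta$. Indeed, exchanging any other element with a fresh one would give a second edge leaving $\beta$. So the set of values of a label can only decrease along an edge of the label graph.

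Suppose that $def$ is the center of a tripath, and let $\beta$ be the label of $\bar d\to\bar e$. Let $X$ be the set of labels from which a directed path, possibly empty, leads to $\beta$. The values of each label in $X$ include $\mathit{key}(e)$.

The only edge leaving $\beta$ is $\bar e$, and the only edge leaving any other node of $X$ ends in $X$. An edge that ends in $X$ also starts in $X$. So no edge other than $\bar e$ has exactly one end in $X$.

Follow the tripath from $\bar e$ through $\bar d$ to a leaf. The first arc has label $\beta$, and no inner key of this path is $\bar e$. By $(\ast)$, all its arcs have labels in $X$. The key of the leaf therefore contains $\mathit{key}(e)\supseteq g(e)$, a contradiction. ∎

### 5.2 Thick queries

**Lemma 5.3.** *Let $q$ be thick and let $F$ be a finite set of keys. If two distinct keys are joined by a walk of length $m$, they are joined by a path of length at most $5m$ with no inner key in $F$.*

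*Proof.* Subtracting two gates with a common predecessor gives a vector $\pi\ne0$ with $(0,\pi)\in\rho$ and $(\pi,\pi')\in\rho$ for some $\pi'$. Similarly there is $\theta\neq0$ with $(\theta,0)\in\rho$ and $(\theta',\theta)\in\rho$ for some $\theta'$. We can ensure $\pi'\neq0$ by adding $\pi$ to it if needed, and $\theta'\neq0$ by adding $\theta$. We can ensure $\pi+\theta\ne0$ by scaling $\theta$ and $\theta'$.

Consider an inner occurrence of a key $t\in F$ in the walk, with neighbors $s$ and $u$. If both arcs enter $t$, replace $t$ by $t+\lambda\pi$. If both leave $t$, replace it by $t+\lambda\theta$. Otherwise the two arcs are $s\to t\to u$, up to symmetry, and we replace them by
$$s\ \to\ t+\lambda\pi\ \to\ u+\lambda\pi'\ \leftarrow\ t+\lambda(\pi+\theta)\ \leftarrow\ s+\lambda\theta'\ \to\ t+\lambda\theta\ \to\ u .$$
All these are arcs by linearity. For all but finitely many $\lambda$, the new keys lie outside $F$. We treat each such occurrence in turn, and then extract a path from the resulting walk. ∎

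*Proof of Proposition 5.1.* Clearly (3) implies (1). Lemma 5.2 and the condition on the root show that (1) implies (2).

Assume (2), and let $x\in g(e)$ be the omitted element. By Proposition 4.2, infinitely many keys omitting $x$ lie within distance $l(l+1)$ of $\bar e$. Choose three of them, $t_d,t_e,t_f$, different from $\bar d,\bar e,\bar f$. Three applications of Lemma 5.3 give pairwise disjoint paths of length $O(l^2)$ from $\bar d$ to $t_d$, from $\bar e$ to $t_e$, and from $\bar f$ to $t_f$. In each application, $F$ consists of the six endpoints and the earlier paths.

It remains to place facts along the paths so that the two facts of a block are distinct. Let $s\to t$ be an arc of one of the paths, given by a valuation $\mu$. Take two fresh elements $\alpha,\gamma$ for this arc, and modify $\mu$ in three ways:

- $\mu_1$ sends all of $\mathit{key}(B)\setminus\mathit{key}(A)$ to $\gamma$;
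- $\mu_3$ sends all of $\mathit{key}(A)\setminus\mathit{key}(B)$ to $\alpha$;
- $\mu_2$ makes both changes.

Replace the arc by the path $s\to t'\leftarrow s'\to t$ given by $\mu_1,\mu_2,\mu_3$, and put the six facts $\mu_i(A),\mu_i(B)$ in the database.

Both sets of modified variables are nonempty and occur in both atoms. So $s'$ and $t'$ are distinct new keys, and each receives two distinct facts. The facts placed at $s$ and $t$ contain a fresh element that belongs to this arc only.

Finally add $d,e,f$. The blocks of $t_d,t_e,t_f$ have one fact each, and all other blocks have two. This is a tripath with root $t_e$, leaves $t_d,t_f$ and center $def$. ∎

## 6 Queries with no tripath: the upper bound

Together with Proposition 4.1, the next theorem gives the upper bound of Theorem 2.1.

**Theorem 6.1.** *If a 2way-determined query $q$ admits no tripath, then $\mathrm{certain}(q)=\mathrm{Cert}_k(q)$ for all $k\ge|M(q)|+2$.*

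Let $K$ be a component of $\Gamma$. A set $Z\subseteq K$ is a **guard** of $K$ if, for every center $def$ with keys in $K\setminus Z$, every path from $\bar d$ to $\bar f$ in $K\setminus Z$ passes through $\bar e$. In particular, a set that contains a key of every center in $K$ is a guard.

**Lemma 6.2.** *If every component of $\Gamma$ has a guard of size at most $k-2$, then $\mathrm{certain}(q)=\mathrm{Cert}_k(q)$.*

*Proof.* Suppose that $\emptyset\notin\Delta_k(q,D)$. We construct a repair with no solution. Call a $k$-set *safe* if it is not in $\Delta_k(q,D)$. A safe set contains no solution, and its subsets are safe. A safe set with fewer than $k$ facts can be extended to a safe set by some fact of any block that it does not meet.

The two keys of a solution lie in the same component, so we treat each component $K$ separately. Let $Z$ be its guard. Choose a safe set $S$ consisting of one fact from each block whose key is in $Z$. Call the other blocks in $K$ *ordinary*.

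Let $a$ be a fact of an ordinary block. A *target* of $a$ is another ordinary block containing a fact $b$ with $q\{ab\}$. As $q$ is 2way-determined, $a$ has at most two targets. If it has two, they contain facts $d,f$ such that $daf$ is a center.

For a fact $a$ such that $S\cup\{a\}$ is safe, define the following procedure.

> $\mathrm{Select}(a)$: put $a$ in the repair. Then consider the targets of $a$ in turn. If no fact of the current target has been selected, choose $b$ in it such that $S\cup\{a,b\}$ is safe, and call $\mathrm{Select}(b)$.

We start with $S$. While some ordinary block has no selected fact, we choose $a$ in it such that $S\cup\{a\}$ is safe, and call $\mathrm{Select}(a)$.

We claim that if a target of $a$ has no selected fact when $a$ is selected, then it still has none when its turn comes. This is clear for the first target. The call made for the first target only reaches blocks joined to that target by a path in $K\setminus Z$ avoiding $\bar a$. Since $Z$ is a guard, it does not reach the second target.

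Suppose now that two selected facts satisfy $q\{ab\}$. The set $S$ together with any one selected fact is safe, so $a$ and $b$ lie in distinct ordinary blocks. Say $a$ was selected first. By the claim, $b$ was chosen so that $S\cup\{a,b\}$ is safe, a contradiction. ∎

**Lemma 6.3.** *If $q$ is thin, every component $K$ has a guard of size at most $1$.*

*Proof.* A component with no arc has the empty guard. Otherwise, by $(\ast)$, the labels and gates of $K$ form a connected subgraph of the label graph. At most one edge leaves each node, so a finite subgraph has no more edges than nodes. Hence this connected graph has at most one undirected cycle, counting loops and pairs of parallel edges. Let $Z$ consist of one gate on that cycle, or be empty if there is no cycle.

Let $def$ be a center with keys in $K\setminus Z$. Suppose that a path from $\bar d$ to $\bar f$ avoids $Z\cup\{\bar e\}$. By $(\ast)$, the two ends of the edge $\bar e$ are then joined in the label graph by a walk that uses no edge of $Z\cup\{\bar e\}$. So $\bar e$ lies on a cycle that avoids $Z$, which is impossible. ∎

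**Lemma 6.4.** *If $q$ is thick and admits no tripath, every component $K$ has a guard of size at most $|M(q)|$.*

*Proof.* Fix $\sigma\in M(q)$. Consider the following conditions on a key $t$ and two valuations $\mu,\nu$:
$$\mu(B)=\nu(A),\qquad (t,\mu(\bar B))\in\sigma .$$
A triple $(t,\mu,\nu)$ satisfying them yields three facts $d=\mu(A)$, $e=\mu(B)$ and $f=\nu(B)$. The conditions are a conjunction of equalities between entries of $t$, $\mu$ and $\nu$. So there is a *generic* triple satisfying them, in which two entries are equal only if they are equal in all such triples.

Suppose that some triple yields a center. The generic triple then also yields a center, since its three keys remain distinct. Its key $t$ lies in the component of $\bar e$. There is no tripath, so by Proposition 5.1 every element of $g(e)$ occurs in $t$.

Thus, in the generic triple, one of $\bar d,\bar e,\bar f$ has each of its entries equal to an entry of $t$. These equalities hold in all triples. We obtain a map $z_\sigma:V\to V$ such that, for every triple, $z_\sigma(t)$ is one of $\bar d,\bar e,\bar f$.

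Fix $t_0\in K$, and let $Z$ consist of the keys $z_\sigma(t_0)$ that are defined and lie in $K$. For every center $def$ in $K$, there is $\sigma\in M(q)$ with $(t_0,\bar e)\in\sigma$. So $Z$ contains one of its keys. ∎

Since $|M(q)|\ge1$, Theorem 6.1 follows from these three lemmas.

## 7 Queries with no tripath: the lower bound

Let $m=l-1\ge1$, and let $\tau$ be a permutation of $\{1,\dots,m\}$ of order $p=\Lambda(m)$. Define
$$q_l=R(\underline{x_1\dots x_m\,u}\ \ v\,y\,x_1)\ \wedge\ R(\underline{x_{\tau(1)}\dots x_{\tau(m)}\,v}\ \ z\,u\,v).$$
The next theorem completes the proof of Theorem 2.1.

**Theorem 7.1.** *The query $q_l$ is 2way-determined and admits no tripath. There is $c>0$ such that, for all sufficiently large $l$ and all $k<c\,\Lambda(l-1)$, we have $\mathrm{certain}(q_l)\ne\mathrm{Cert}_k(q_l)$.*

The query is 2way-determined by inspection. If a fact $e$ matches both atoms, its last position forces the last entry of $\bar e$ to equal the first. So $\mathit{key}(e)$ is the set of the first $m$ entries of $\bar e$. This set is preserved by every arc. Hence every key in the component of $\bar e$ contains $g(e)$, and there is no tripath.

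The rest of this section proves the lower bound. A component can have $p$ keys whose facts can match both atoms, and we use each of them as a Boolean variable.

**Fact 7.2** ([4, 2]). *There is $\varepsilon>0$ such that the following holds for all sufficiently large $n$. There is an unsatisfiable 3-CNF formula $\phi$ with at most $n$ variables, in which each literal occurs at most four times, and a nonempty family $\mathcal H$ of partial assignments such that:*

- *$\mathcal H$ is closed under restriction, and no member falsifies a clause;*
- *every member defined on fewer than $\varepsilon n$ variables extends, within $\mathcal H$, to any further variable.*

Here $\phi$ is the Tseitin formula of a cubic expander. It requires linear resolution width [4], and [2] turns this bound into the family $\mathcal H$.

Replace each variable $X$ of $\phi$ by four copies $X^j$, for $j\in\mathbb Z_4$. Use the $j$-th copy in the $j$-th occurrence of $X$ and in the $j$-th occurrence of $\neg X$. Add the clauses $\neg X^j\vee X^{j+1}$. The resulting formula $\phi'$ is unsatisfiable, and each literal occurs in it once or twice. We take $n=\lfloor p/4\rfloor$, so that the variables of $\phi'$ can be indexed by distinct members of $\mathbb Z_p$.

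*The database.* Let $\mathbf c_0$ be a tuple of $m$ distinct elements, and define $\mathbf c_{i+1}[j]=\mathbf c_i[\tau(j)]$. This gives $p$ distinct tuples, indexed by $\mathbb Z_p$. Let $o_i$ be the first entry of $\mathbf c_i$.

The **hub** of the variable with index $i$ is the key $(\mathbf c_i,o_i)$. Each clause $C$ of $\phi'$ has the key $(\mathbf c_0,C)$, where $C$ is regarded as a fresh element.

For each occurrence of a literal $\ell$ in a clause $C$, choose a **wire**. This is a directed path in $\Gamma$ with at least one inner key, in which each inner key has its own fresh last entry. The wire goes from the hub of $\ell$ to the key of $C$ for the first occurrence of $\ell$, and in the opposite direction for the second. Such paths exist because $(\mathbf c_i,w)\to(\mathbf c_{i+1},w')$ is an arc for all $w,w'$.

Let $\bot$ be a further fresh element. Each arc $(\mathbf c_i,w)\to(\mathbf c_{i+1},w')$ of a wire contributes the two facts
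$$R(\underline{\mathbf c_i\,w}\ \ w'\,\bot\,o_i)\qquad\text{and}\qquad R(\underline{\mathbf c_{i+1}\,w'}\ \ \bot\,w\,w').$$
If $\ell$ has two wires, they contribute facts $R(\underline{\mathbf c_i\,o_i}\ w\,\bot\,o_i)$ and $R(\underline{\mathbf c_i\,o_i}\ \bot\,w'\,o_i)$ to its hub. We merge these into the single fact $R(\underline{\mathbf c_i\,o_i}\ w\,w'\,o_i)$. Each hub then has two facts, one fact $e_\ell$ for each of its literals. Let $D$ be the resulting database.

The two facts of each arc form a solution. Conversely, in a solution $(a,b)$, the first non-key entry of $a$ is the last entry of $\bar b$, and the second non-key entry of $b$ is the last entry of $\bar a$. Since $\bot$ occurs in no key, $a$ and $b$ are the two facts of one arc.

Call the fact of an arc that lies on the side of the hub **near**, and the other one **far**. An inner block of a wire consists of the far fact of one arc and the near fact of the next.

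**Lemma 7.3.** *The query $q_l$ is certain for $D$.*

*Proof.* Suppose that a repair $r$ has no solution. Declare $\ell$ false when $e_\ell\in r$. In the block of a clause $C$, the repair contains the far fact that ends the wire of some literal $\ell$ of $C$. It therefore omits the near fact of that arc, so it contains the far fact of the previous arc. Continuing back to the hub, we find $e_\ell\notin r$. So every clause of $\phi'$ has a true literal, a contradiction. ∎

**Lemma 7.4.** *If $3k+3\le\varepsilon n$, then $\mathrm{Cert}_k(q_l)$ rejects $D$.*

*Proof.* We associate at most three variables of $\phi$ with each block. A hub, or an inner block of a wire, has the variable of $\phi$ from which it comes. A clause block has the variables whose copies occur in the clause.

Let $\alpha\in\mathcal H$ be defined on the variables of a block, and give each copy the value of its original. Then $\alpha$ *selects* one fact of the block:

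- in a hub, the fact $e_\ell$ of the false literal;
- in an inner block of a wire of $\ell$, the near fact if $\ell$ is false and the far fact if $\ell$ is true;
- in a clause block, the fact of the first true literal, which exists because $\alpha$ falsifies no clause.

Call a set of facts *witnessed* if a single $\alpha\in\mathcal H$ selects all its members. On a wire of a true literal no near fact is selected, and on a wire of a false literal no far fact is selected. So a witnessed set contains no solution.

Let $S$ be a witnessed $k$-set and $\mathcal B$ any block. Restrict the witness to the at most $3k$ variables of the blocks of $S$, and then extend it within $\mathcal H$ to the variables of $\mathcal B$. This gives $u\in\mathcal B$ such that all subsets of $S\cup\{u\}$ are witnessed. By induction on the construction of $\Delta_k(q_l,D)$, no witnessed set is ever added to it. The empty set is witnessed, so $D$ is rejected. ∎

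As $n=\lfloor\Lambda(l-1)/4\rfloor$, the two lemmas prove Theorem 7.1.

## 8 Fork-tripaths and NP-completeness

In this section we prove Theorem 2.2. By Proposition 5.1, every tripath can be replaced by one with the same center and $O(l^2)$ facts. Such a tripath can be guessed together with its tree and checked in polynomial time. So both problems are in NP.

For hardness we use a variant of satisfiability in which constant assignments are excluded, in the spirit of [9]. An **equality system** consists of unknowns $z_1,\dots,z_n$ and clauses of the form $(z_a=z_b\ \vee\ z_{a'}=z_{b'})$.

**Lemma 8.1.** *It is NP-hard to decide whether an equality system has a non-constant satisfying assignment.*

*Proof.* Given a 3-CNF formula, take unknowns $\mathsf T$ and $\mathsf F$, one unknown for each literal, and an unknown $w_C$ for each clause. Use the following clauses:

- $(\ell=\mathsf T\vee\ell=\mathsf F)$ for each literal $\ell$;
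- $(X=\mathsf T\vee\neg X=\mathsf T)$ and $(X=\mathsf F\vee\neg X=\mathsf F)$ for each variable $X$;
- $(w_C=\ell_1\vee w_C=\ell_2)$ and $(w_C=\mathsf T\vee\ell_3=\mathsf T)$ for each clause $C=\ell_1\vee\ell_2\vee\ell_3$.

Every unknown must equal $\mathsf T$ or $\mathsf F$, so a satisfying assignment is non-constant iff $\mathsf T\ne\mathsf F$. Such an assignment exists iff the formula is satisfiable. ∎

Fix an equality system. At the end of its list of clauses, append the *padding* clause $(z_i=z_i\vee z_i=z_i)$ for each $i$. Number all the clauses $1,\dots,m$.

*The key positions.* There is a *fixed* position, with the same variable in $A$ and $B$. There is a *free* position, with $u$ in $A$ and $v$ in $B$. For each clause $j$ and each $r\in\{1,2,3,4\}$, there is a *row* of positions $(j,r,i)$ with $-j\le i\le j$. Position $(j,r,i)$ holds $y_{j,r,i}$ in $A$ and $y_{j,r,i-1}$ in $B$. Variables with different names are distinct, except for the identifications
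$$y_{j,1,j}=y_{j,2,j}\qquad\text{and}\qquad y_{j,3,-j-1}=y_{j,4,-j-1}.$$

A step in $\Gamma$ thus preserves the fixed position and puts no constraint on the free position. It shifts every row, to the right for $+$ and to the left for $-$. For each $j$, the two values that cross the right ends of rows 1 and 2 must be equal. So must the two values that cross the left ends of rows 3 and 4. The values that start in the middle positions $(j,r,0)$ leave their rows when the walk first reaches height $j+1$ or $-(j+1)$.

A key **encodes** an assignment $\alpha$ of the unknowns if each position $(j,r,0)$ holds the value of the $r$-th unknown written in clause $j$, and every other position holds $\alpha(z_1)$. The keys that encode some assignment are defined by a set $E$ of equalities between positions.

*The other positions.* We add two kinds of non-key positions.

1. For each variable in $\mathit{key}(B)\setminus\mathit{key}(A)$, add a position holding that variable in $A$ and a new variable in $B$. Do the same with $A$ and $B$ exchanged.
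2. For each equality of $E$, between positions $i$ and $i'$, add a position holding $A[i]$ in $A$ and $B[i']$ in $B$.

The resulting query $q$ is computable in polynomial time. It is 2way-determined, thanks to $u$, $v$ and the positions of the first kind. The next two lemmas complete the proof of Theorem 2.2.

**Lemma 8.2.** *If $q$ admits a tripath, the system has a non-constant satisfying assignment.*

*Proof.* Let $def$ be the center. The fact $e$ matches both atoms, so the positions of the second kind force $\bar e$ to encode some assignment $\alpha$. The key of the root lies in the component of $\bar e$ and omits a value of $\alpha$. The value $\alpha(z_1)$ is never lost, since it is in the fixed position. So $\alpha$ is not constant.

Suppose that $\alpha$ violates clause $j$. Consider a walk from $\bar e$ and the first step at which it reaches height $j+1$ or $-(j+1)$. At height $j+1$, the middle values of rows 1 and 2 leave on the right, which requires the first equality of the clause. At height $-(j+1)$, those of rows 3 and 4 leave on the left, which requires the second. So there is no such step, and all walks from $\bar e$ keep their heights in $[-j,j]$.

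The padding clauses have numbers greater than $j$, so their middle values never leave. Every key in the component then contains all the values of $\alpha$, a contradiction. ∎

**Lemma 8.3.** *If the system has a non-constant satisfying assignment $\alpha$, then $q$ admits a fork-tripath.*

*Proof.* Let $t$ encode $\alpha$, and put $o=\alpha(z_1)$. Let $\epsilon_j=1$ if the first equality of clause $j$ holds, and $\epsilon_j=-1$ otherwise. Starting from $t$, walk monotonically to the heights $\epsilon_j(j+1)$ for $j=1,\dots,m$ in turn. Use $o$ for every entering value and for the free position.

This is a walk in $\Gamma$. Indeed, the values leaving the rows of clause $j$ are all $o$, except at the one step where the middle values leave. They leave on the side given by $\epsilon_j$, where the required equality holds. The walk ends at $(o,\dots,o)$, so this key lies in the component of $t$.

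In $t$, both ends of every row hold $o$. So there are arcs $s\to t\to s'$, and we choose $s$ and $s'$ with distinct fresh elements in the free position. Changing the free position of $t$ gives another gate between $s$ and $s'$. Hence $q$ is thick.

Let $\mu$ and $\nu$ be the valuations of the key variables that give $s\to t$ and $t\to s'$. Then $\mu(B)$ and $\nu(A)$ agree on the key. They also agree on the positions of the second kind, because $t$ satisfies $E$. Define $\mu$ on the new variables of $B$, and $\nu$ on the new variables of $A$, so that they agree on the positions of the first kind as well. Complete both valuations with fresh elements.

The facts $d=\mu(A)$, $e=\mu(B)=\nu(A)$ and $f=\nu(B)$ form a center. In the position where $A$ holds $v$, the fact $f$ holds an element that does not occur in $d$. Since $v$ occurs in $B$, the solution $q(fd)$ is impossible, and the center is a fork.

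Each of $s,t,s'$ contains an element other than $o$, and therefore so does $g(e)$. The key $(o,\dots,o)$ omits that element. By Proposition 5.1, $def$ is the center of a tripath. ∎

## 9 Conclusion

We have determined, up to a factor $e^{O(\sqrt l)}$, the value of $k$ that the greedy fixpoint algorithm needs on 2way-determined queries with no tripath. By [15], and assuming P ≠ NP, these are exactly the 2way-determined queries solved by some $\mathrm{Cert}_k$. We have also shown that the condition separating the two sides of the dichotomy is NP-complete.

We do not know whether the remaining factor can be made polynomial in $l$. Our upper bound also does not cover queries that admit a tripath but no fork-tripath, for which [15] combines $\mathrm{Cert}_k$ with bipartite matching.

Finally, Theorem 7.1 is a lower bound for $\mathrm{Cert}_k$ only. It leaves open whether another algorithm can solve all 2way-determined queries with no tripath in polynomial time, with an exponent that does not depend on the query.
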